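# Bootstrap approaches for spatial data at arbitrary sites

Claude

*Autonomous unpublished manuscript*

**Abstract** Resampling theory for spatial data usually assumes that the sites form a lattice or are drawn at random. We show that this assumption can be dropped. A scheme that copies blocks between places with similar site patterns is consistent uniformly over all finite designs. It requires a weakly dependent stationary field with Hölder increments and more than four moments, and a smooth statistic that is not dominated by any bounded region.

We then determine the attainable accuracy. Consider a nondegenerate sum of $n$ bounded, Lipschitz, local functions of a bounded stationary field on $\mathbb R^d$. Suppose that its mean absolute increments are $O(|s-t|^\beta)$ apart from a nugget, and that the dependence range and the other size parameters are at most $K=n^{o(1)}$. For every design, a Bootstrap from a fitted stationary field has Kolmogorov error at most $n^{-\kappa+o(1)}$, where $\kappa=\min\{1/2,\,2\beta/(2\beta+d)\}$. If $K$ exceeds every power of $\log n$, no method has a better exponent on the worst design. The fitted Bootstrap needs a list of the statistics of interest. Without one, uniform consistency is impossible once $K$ is a large multiple of $\log n$.

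**Keywords** Fixed design · Minimax rate · Reed–Muller code · Resampling method · Stationarity

**Mathematics Subject Classification** 62G09 · 62M30 · 62C20

## 1 Introduction

The precision of an empirical variogram or of a cross-validated prediction error depends on where the observations were taken. A spatial counterpart of the Bootstrap of Efron (1979) should therefore supply new values at those same sites. The obstacle is that the field is seen only once, and the arrangement of neighbours around an irregularly placed site may occur nowhere else.

García-Soidán et al. (2014) proposed to estimate the joint distribution at $k$ selected sites from the groups of observations that are nearly translates of them, and to resample from the estimate. Their consistency argument keeps $k$ fixed and takes the sites to be random. It does not cover statistics of the whole sample.

Other methods have a well developed theory under different restrictions. Block methods, which go back to Hall (1985), were extended to Poisson sites by Politis et al. (1998), and to regression M-estimators under nonuniform random designs by Lahiri and Zhu (2006). Levina and Bickel (2006) resample by matching neighbourhoods on a lattice. Wild Bootstraps (Shao 2010; Conley et al. 2023; Kurisu et al. 2024) keep the sites in place, but rely on summands whose means are zero or have a parametric form. The terms of a variogram or of a prediction error have means that vary, in an unknown way, with the local geometry. Błaszczyszyn et al. (2026) give central limit theorems for such statistics at random sites. For independent data, Abadie et al. (2014) remove unknown means by matching on a covariate of fixed dimension. Here the covariate is an entire pattern of sites.

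This work asks whether stationarity can replace all assumptions on the design, and at what cost. Theorem 1 gives a scheme that is consistent uniformly over designs, for weakly dependent fields and for smooth statistics satisfying a Lindeberg-type condition. Theorems 2 and 3 give the minimax exponent $\kappa$ for sums of bounded local terms of a bounded, finitely dependent field. The upper bound has this exponent for all size parameters $K=n^{o(1)}$, and the lower bound requires $K$ to exceed every power of $\log n$. The exponent does not deteriorate with the number of sites per term, and no pattern needs to recur even approximately. Theorem 4 shows that, in this setting, a method must be told something about the statistic. We know of no earlier consistency or minimax result of this kind for unrestricted designs. The proofs are given in the appendices.

## 2 Estimators of the joint distribution

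For $t\in\mathbb R^d$, write $|t|$ for the maximum norm and $[t]$ for the coordinatewise integer part. The *cell* $x\in\mathbb Z^d$ is $x+[0,1)^d$. We use $\|\cdot\|_4$ for the $L^4$ norm of a random variable, and $|\cdot|_2$, $|\cdot|_\infty$ for norms of sequences. The process

$$Z(t)=\mu(t)+Y(t)+\varepsilon(t)\tag{1}$$

is observed once on a finite deterministic set $T\subset\mathbb R^d$. Here $\mu$ is a deterministic trend and $Y$ is strictly stationary. The nugget variables $\varepsilon(t)$ are i.i.d. and independent of $Y$, with quantile function $g$.

### 2.1 Estimation by matching

For $j\ge1$, put

$$q_j=2^{j^2},\qquad r_j=q_j(2^jq_j)^d,\qquad N_j=q_j^{30r_j}.$$

Draw $R_0,R_1,\dots$ independently and uniformly from $\{0,1\}^d$, once and for all. The cubes of *level* $j$ are

$$\sum_{i<j}2^iR_i+2^j\big(x+[0,1)^d\big),\qquad x\in\mathbb Z^d.$$

They form nested partitions. Divide each cube of level $j$ into pixels of side $1/q_j$. In each pixel, *retain* the first $q_j$ sites in lexicographic order, or all of them if there are fewer. A cube thus retains at most $r_j$ sites.

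The *type* of a cube is the array of the numbers of sites retained in its pixels. A nonempty cube of level $j$ is *frequent* if at least $N_j$ cubes of that level have its type. The maximal frequent cubes are the *blocks*. The cubes with the same level and type as a block are its *donors*.

The first estimator makes the blocks independent and gives each one the empirical distribution of its donors. Each level has finitely many types. Hence the number of occupied cells not covered by blocks of level at least $j$ is bounded independently of $T$. This fact replaces the assumptions on the design.

### 2.2 Estimation by fitting a stationary field

Fix $\beta\in(0,1]$ and integers $K\ge2$, $n\ge3$. Let $\mathcal F_K$ be the class of models (1) such that:

- (a) $\mu=0$, $|Y|\le K$ and $|\varepsilon|\le K$.
- (b) The restrictions of $Y$ to two sets at distance greater than $K$ are independent.
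- (c) $E|Y(s)-Y(t)|\le K|s-t|^\beta$ for all $s,t$.

An unknown constant trend is included in $Y$.

A statistic $S=n^{-1/2}\sum_{i=1}^n\psi_i$ is called *$(n,K)$-local* if the functions $\psi_i:\mathbb R^T\to[-1,1]$ satisfy

$$|\psi_i(z)-\psi_i(z')|\le\sum_{t\in T_i}w_{it}|z_t-z'_t|,\qquad \sum_{t\in T_i}w_{it}\le K,\qquad \operatorname{diam}T_i\le K,\tag{2}$$

for nonnegative weights $w_{it}$, and if the matrix $A_{il}=I\{\operatorname{dist}(T_i,T_l)\le K\}$ has row sums at most $K^{2d}$. The number of sites in $T_i$ is not restricted.

Write $m_S(P)=(E_P\psi_i)_{i\le n}$ and $\sigma_S^2(P)=\operatorname{Var}_PS$. Let $H_{P,S}$ be the distribution function of $S-E_PS$. On $\mathbb R^n$ we use $\langle u,v\rangle=n^{-1}\sum u_iv_i$ and its norm $\|\cdot\|$.

Although the $n$ means may all differ, they must come from a single stationary field. To exploit this, define on $\Omega=[0,K+1)^d\times[0,1)$ the random image

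$$Z_j(t,u)=\big\lfloor Y(2^{-j}[2^jt])\big\rfloor_n+\big\lfloor g(2^{-j}[2^ju])\big\rfloor_n,$$

where $\lfloor\cdot\rfloor_n$ rounds down to a multiple of $1/n$ and $g$ takes values in $[-K,K]$. Choose $o_i$ with $T_i-o_i\subset[0,K]^d$. For a fixed image $z$, set

$$\Psi_i(z)=E\,\psi_i\big((z(t-o_i+V,U_t))_{t\in T_i}\big),$$

where $V$ is uniform on $[0,1)^d$, the $U_t$ are uniform on $[0,1)$, and all are independent. Let $J=\lceil\log_2n/(2\beta+d)\rceil$, and let $\mathcal M_S\subset[-1,1]^n$ be the closed convex hull of $\{E_P\Psi(Z_J):P\in\mathcal F_K\}$.

Let $\tilde m_S$ be the Euclidean projection of the observed vector $\psi=(\psi_i(Z))_i$ onto $\mathcal M_S$. This is least squares over a valid class, in the spirit of Shapiro and Botha (1991). Put

$$\hat\sigma^2_S=\langle\psi-\tilde m_S,\,A(\psi-\tilde m_S)\rangle.$$

Given a finite list $\mathcal S$ of $(n,K)$-local statistics, the *fitted field* $\hat P\in\mathcal F_K$ minimizes, to within $1/n$,

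$$D(P)=\max_{S\in\mathcal S}\big\{|\sigma^2_S(P)-\hat\sigma_S^2|+\|m_S(P)-\tilde m_S\|^2\big\}.\tag{3}$$

The criterion depends on $P$ through a bounded finite-dimensional vector. The search can therefore be confined to a fixed finite subfamily, which makes $\hat P$ measurable.

**Remark 1** Since $\hat P$ is the law of a stationary field, its finite-dimensional distributions satisfy Kolmogorov's conditions. García-Soidán et al. (2014, Remark 4) note that their estimators do not.

## 3 Bootstrap approaches and their accuracy

The *matching Bootstrap* uses an estimator $\hat\mu$ of the trend and produces a replicate as follows.

1. Independently for each block, choose one of its donors uniformly.
2. For a block of level $j$ and a pixel with fewer than $q_j$ sites, let $\phi$ send the $i$-th site to the $i$-th site of the corresponding pixel of the donor.
3. In the other pixels of the block, let $\phi$ send each site, independently and uniformly, to a retained site of the corresponding pixel of the donor.
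4. Put $\phi(t)=t$ outside the blocks, and return $Z^*(t)=\hat\mu(t)+Z(\phi(t))-\hat\mu(\phi(t))$.

Write $\mathcal L^*$ and $E^*$ for law and expectation given the data and the grid. The following hypotheses will be used. Their constants need not be known.

- (i) $Y(0)$ and $\varepsilon(0)$ have finite moments of some order $\nu>4$.
- (ii) $\|Y(s)-Y(t)\|_4\le C_0|s-t|^{\beta_0}$ for some $C_0,\beta_0>0$.
- (iii) $Y$ is a function of independent innovations $(\xi_x)_{x\in\mathbb Z^d}$. Replacing $\xi_x$ by an independent copy changes $Y(t)$ by at most $\delta(x-[t])$ in $L^4$, where $\Delta=\sum_x\delta(x)<\infty$.

Condition (iii) is the stability condition of El Machkouri et al. (2013), written for a continuous index. For a statistic $S\in C^2(\mathbb R^T)$, define

$$b_{st}=\sup_z|\partial_s\partial_tS(z)|,\qquad w_t=|\partial_tS(\mu)|+\sum_sb_{st},\qquad a_x=\sum_{[t]=x}w_t.$$

Thus $a_x$ measures the sensitivity of $S$ to the cell $x$. The statistic need not be a sum, and distant sites may interact.

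**Theorem 1** *Assume (i)–(iii). There are a constant $C$ and a function $\omega$ with $\omega(u)\to0$ as $u\to0$, depending only on $d$ and the quantities in (i)–(iii), with the following property. For every finite $T\subset\mathbb R^d$, every $S\in C^2(\mathbb R^T)$ with $|a|_2\le1$, and every $\hat\mu$ with $\rho=\max_{t\in T}\|\hat\mu(t)-\mu(t)\|_4\le1$,*

$$E\,\mathcal W_2\Big(\mathcal L^*\big(S(Z^*)-E^*S(Z^*)\big),\ \mathcal L\big(S(Z)-ES(Z)\big)\Big)\le\omega(|a|_\infty)+C\rho\sqrt{\log\#T},$$

*where $\mathcal W_2$ is the quadratic Wasserstein distance.*

**Remark 2** For the sample mean normalized by $|a|_2$, the condition $|a|_\infty\to0$ reads $\max_x n_x^2/\sum_x n_x^2\to0$, where $n_x$ counts the sites in cell $x$. Clusters, transects, gaps and infill may occur together. For a constant trend, any constant $\hat\mu$ cancels in step 4, so one may take $\rho=0$. When the bound tends to zero and $\operatorname{Var}S$ stays away from zero, the Bootstrap standard error is consistent in ratio.

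The *fitted Bootstrap* draws replicates from $\hat P$, and so estimates $H_{P,S}$ by $H_{\hat P,S}$. Put

$$\kappa=\min\Big\{\frac12,\ \frac{2\beta}{2\beta+d}\Big\}.$$

**Theorem 2** *There is $c=c(d)$ such that, for every finite $T$, every list $\mathcal S$ of at most $e^K$ statistics that are $(n,K)$-local, and every $P\in\mathcal F_K$,*

$$E_P\max_{S\in\mathcal S:\ \sigma_S^2(P)\ge1/K}\ \sup_x|H_{\hat P,S}(x)-H_{P,S}(x)|\le(K\log n)^c\,n^{-\kappa}.$$

**Theorem 3** *Let $K=K_n$ satisfy $\log K/\log\log n\to\infty$ and $\log K/\log n\to0$. For all large $n$ there are a design $T$ and an $(n,K)$-local statistic $S$ such that*

$$\inf_{\hat H}\ \sup_{P\in\mathcal F_K:\ \sigma_S^2(P)\ge1/K}E_P\sup_x|\hat H(x)-H_{P,S}(x)|\ge n^{-\kappa-o(1)}.$$

*The infimum is over all estimators, which may use $S$, $K$ and $\beta$.*

For such $K$, the minimax error over arbitrary designs is therefore $n^{-\kappa+o(1)}$.

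**Remark 3** Suppose that the terms of $S$ are translates of one another, as on a lattice. Then $\mathcal M_S$ can be replaced by the constant vectors in $[-1,1]^n$, and Appendix 2 gives the exponent $1/2$ in every dimension. In the setting of Theorem 3, irregular sites thus lower the exponent exactly when $2\beta<d$.

**Remark 4** Theorem 2 persists if the data can be coupled with a field $P\in\mathcal F_K$ so that they differ by at most $n^{-2}$ on $T$, with probability at least $1-n^{-2}$. Indeed, projections are contractions. On that event $\tilde m_S$, $\hat\sigma^2_S$ and $S-ES$ therefore change by at most a power of $K$ times $n^{-3/2}$, which the estimates in Appendix 2 absorb. This covers Gaussian moving averages with exponentially decaying kernels and increments as in (c), with $K$ a power of $\log n$, when $\#T$ is polynomial in $n$.

The list in Theorem 2 may be very long, but it cannot be dispensed with.

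**Theorem 4** *There are $c,C>0$, depending only on $d$, such that for all large $n$ and all $K\ge C\log n$ some design $T\subset\mathbb Z^d$ has the following property. For every rule that assigns to the data a law $\check P$ on $\mathbb R^T$, there are $P\in\mathcal F_K$ and an $(n,K)$-local statistic $S$ with $\sigma^2_S(P)\ge0.9$ and*

$$E_P\sup_x|H_{\check P,S}(x)-H_{P,S}(x)|\ge c.$$

This does not conflict with Theorem 1, where the constants of the field do not grow with $n$.

## 4 Application examples

Both examples assume a constant trend.

### 4.1 The empirical variogram

For a set $B$ of $N$ pairs of sites, such as a lag class, let

$$\hat\gamma=\frac1{2N}\sum_{\{s,t\}\in B}(Z(s)-Z(t))^2.$$

Here $a_x=2D_x/N$, where $D_x$ counts the ends of pairs in cell $x$. Under (i)–(iii), Theorem 1 gives consistency for $\hat\gamma/|a|_2$ whenever $\max_x D_x^2/\sum_x D_x^2\to0$.

The geometry cannot be ignored even in simple cases. Suppose that the pairs are independent, with half of them at lag $u$ and half at lag $u'$. Resampling the pairs regardless of lag overestimates the variance of $\sqrt N\hat\gamma$ by $(\gamma(u)-\gamma(u'))^2/4$ in the limit, where $\gamma$ is the semivariogram.

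### 4.2 The error of a spatial predictor

Let $\hat Z(t)=\sum_{s\ne t}\lambda_{ts}Z(s)$ be a kernel or kriging predictor whose weights are nonrandom and sum to one. Suppose that the absolute row and column sums of $(\lambda_{ts})$ are at most $\Lambda$, and that each cell holds a bounded number of the $n$ sites. The statistic

$$S=n^{-1/2}\sum_t(Z(t)-\hat Z(t))^2$$

has $w_t\le2(1+\Lambda)^2n^{-1/2}$, so Theorem 1 applies under (i)–(iii).

With a bounded Lipschitz loss and a moving neighbourhood of polylogarithmic radius, the rescaled statistic is $(n,K)$-local for polylogarithmic $K$. Theorem 2 then gives the exponents in Table 1. The value $\beta=1/2$ is that of Gaussian fields with an exponential or spherical variogram.

**Table 1** The exponent $\kappa$

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $\beta=1/2$ | $1/2$ | $1/3$ | $1/4$ |
| $\beta=1$ | $1/2$ | $1/2$ | $2/5$ |

## 5 Conclusions

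For the fields and statistics considered here, valid resampling at the observed sites needs no model for how those sites were chosen. Consistency follows because a large design must approximately repeat its small patterns. Polynomial accuracy has a different source: the means of all the local terms are constrained to come from one field. Theorem 3 shows that, for the worst design and the stated range of $K$, no further gain in the exponent is possible.

The two procedures establish what is attainable and are not offered as practical algorithms. The thresholds $N_j$ are far too large for real samples, and Theorem 1 has no explicit rate. The fitted Bootstrap requires $K$ and $\beta$, and we have no efficient way to compute it. The optimal exponent for bounded $K$, and for uniformly random sites, is not determined here.

## Appendix 1: Consistency of the matching Bootstrap

Symbols introduced in an appendix are local to it, unless stated otherwise. Here $C,c>0$ depend only on $d$ and (i)–(iii). Replace $S$ by $S(\mu+\cdot)$, and put $X=Y+\varepsilon$ and $M=\max\{1,\|Y(0)\|_4+\|\varepsilon(0)\|_4\}$. The grid is held fixed unless we average over it explicitly.

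The $\mathcal W_2$ distance between two centred laws is at most the standard deviation of the difference under any coupling. Also,

$$S(U)-S(U')=\sum_t(U_t-U'_t)G_t(U,U'),\qquad G_t(U,U')=\int_0^1\partial_tS(uU+(1-u)U')\,du.\tag{4}$$

If all coordinates of $U$ and $U'$ have $L^4$ norm at most $M$, then $\|G_t\|_4\le Mw_t$.

The first lemma combines the inequality of Efron and Stein (1981) with second-derivative bounds, much as in Chatterjee (2009).

**Lemma 1** *Let $U,V\in\mathbb R^T$ be functions of a $\sigma$-field $\mathcal G$ and of countably many independent inputs $\zeta_k$, independent of $\mathcal G$. Let $\nabla_k$ denote the change caused by resampling $\zeta_k$. Suppose that $\|U_t\|_4\le M$ and*

$$\|U_t-V_t\|_4\le e_t,\qquad\|\nabla_k(U_t-V_t)\|_4\le\Gamma'(k,[t]),\qquad\|\nabla_kV_t\|_4\le\Gamma(k,[t]).$$

*Then, with $a^e_x=\sum_{[t]=x}\sum_sb_{st}e_s$,*

$$\big(E\operatorname{Var}[S(U)-S(V)\mid\mathcal G]\big)^{1/2}\le M|\Gamma'a|_2+|\Gamma a^e|_2.$$

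*Proof* Let $U^k,V^k$ be the resampled vectors. By (4),

$$\nabla_k(S(U)-S(V))=\sum_t\nabla_k(U_t-V_t)\,G_t(U,U^k)+\sum_t\nabla_kV_t\,\{G_t(U,U^k)-G_t(V,V^k)\}.$$

The expression in braces has $L^4$ norm at most $\sum_sb_{st}e_s$. By Hölder's inequality, the left side has $L^2$ norm at most $M(\Gamma'a)_k+(\Gamma a^e)_k$. Apply the Efron–Stein inequality given $\mathcal G$ and take expectations. ∎

**Lemma 2** *Let $Q$ be a block of level $j$. Conditionally on $(Y,\varepsilon)$, the vector $(X(\phi(t)))_{t\in T\cap Q}$ can be coupled with a vector $X'$ whose conditional law is the true law of $X$ on $T\cap Q$, in such a way that $\|X(\phi(t))-X'(t)\|_4\le Cq_j^{-c}$ for all $t\in T\cap Q$. The norm is unconditional.*

*Proof* Write $q=q_j$ and $r=r_j$, and let $N\ge N_j$ be the number of donors. For a donor $Q'$, let $X_{Q'}$ list the values $Y(s^\circ)+\varepsilon(s)$ over its retained sites $s$, where $s^\circ$ is the lower corner of the pixel of $s$. By stationarity, these vectors have a common law $\Pi$. By (ii), their coordinates are within $Cq^{-\beta_0}$ of the $X(s)$ in $L^4$.

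Let $f$ be 1-Lipschitz for the $\ell^1$ norm, and let $n_y$ count the retained sites of donors in cell $y$. Resampling $\xi_x$ changes $\sum_{Q'}f(X_{Q'})$ by at most $\sum_yn_y\delta(x-y)$ in $L^2$. Moreover, $\sum_y n_y^2\le Nr^2$. The Efron–Stein inequality, applied to the innovations and the nuggets, gives

$$\operatorname{Var}\Big[N^{-1}\sum_{Q'}f(X_{Q'})\Big]\le Cr^2/N.\tag{5}$$

Truncate each coordinate to $[-q,q]$ and round it, independently and without bias, to an adjacent multiple of $1/q$. There are at most $q^{4r}$ outcomes. The probability of each is a $q$-Lipschitz function of the original vector. By (5), the expected total variation distance between the rounded empirical law and the rounded $\Pi$ is at most $Cq^{4r+1}rN^{-1/2}\le Cq^{-8}$.

Couple the two rounded laws maximally, and extend the coupling to the unrounded vectors. This gives a uniform donor $Q^*$ and a vector with conditional law $\Pi$. Each coordinate of this vector differs from that of $X_{Q^*}$ in $L^4$ by at most

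$$Cq^{-(\nu-4)/4}+2/q+2q(Cq^{-8})^{1/4}.$$

Realize the vector as the vector $X_Q$ of a copy $(Y',\varepsilon')$ independent of $(Y,\varepsilon)$.

In a pixel with fewer than $q$ sites, put $X'(t)=Y'(t)+\varepsilon'(t)$. In any other pixel, take fresh independent uniform variables $U_t$ and put $X'(t)=Y'(t)+g(U_t)$. In the latter case, find the index of the $\lceil qU_t\rceil$-th smallest of the $q$ retained values of $\varepsilon'$, and let $\phi(t)$ be the donor's retained site with that index. Given all the other variables, these indices are independent and uniform, as step 3 requires.

The additional error has $L^4$ norm $(E\mathcal W_4^4)^{1/4}$, where $\mathcal W_4$ is the Wasserstein distance between the nugget law and the empirical law of $q$ independent draws from it. We may assume $4<\nu<8$. Theorem 1 of Fournier and Guillin (2015) then gives $E\mathcal W_4^4\le C(q^{-1/2}+q^{-(\nu-4)/\nu})$. Adding the errors, and using (ii) for $Y'$, proves the lemma. ∎

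*Proof of Theorem 1* Fix a level $j_0$. We connect the Bootstrap law and the true law in four steps.

*Step 1: the trend.* Replacing $\hat\mu$ by $\mu$ changes each $Z^*(t)$ by at most $2\rho$ in $L^4$. A block of level $j$ has $2^{jd}\le\log_2N_j\le\log_2\#T$ cells. Lemma 1, with one input per block, bounds the cost by $C\rho\sqrt{\log\#T}$. We may therefore take the replicate to be $X\circ\phi$.

*Step 2: rare patterns.* A site outside the blocks of level at least $j_0$ lies in a cube of level $j_0$ that is not frequent. Such sites occupy at most

$$L=2^{j_0d}N_{j_0}(q_{j_0}+1)^{r_{j_0}}$$

cells. Set their coordinates to zero, both in $X$ and in $X\circ\phi$. By (4), this costs at most $2M^2L|a|_\infty$. From now on only the blocks of level at least $j_0$ are considered.

*Step 3: making the true blocks independent.* Let $V$ be the true vector. Define $U$ on each block $Q$ by recomputing $Y$ with the innovations outside $Q$ replaced by private independent copies $\xi_{Q,x}$. Then $U$ has independent blocks, each with its true law.

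Let $Q_0(y)$ be the cube of level $j_0$ containing the cell $y$, and put

$$e_y=\sum_{x\notin Q_0(y)}\delta(x-y)\le\Delta.$$

Then $\|U_t-V_t\|_4\le e_{[t]}$. For a function of finitely many innovations this follows by replacing them one at a time. The general case follows by martingale approximation, since conditioning does not increase the coefficients in (iii).

Take as inputs the $\xi_x$, the $\xi_{Q,x}$ and the nuggets grouped by cell. The matrix $\Gamma$ has operator norm at most $\Delta+2M$. We may take $\Gamma'(k,y)$ equal to $2\min\{\delta(x-y),e_y\}$ for the input $\xi_x$, equal to $\delta(x-y)I\{y\in Q\}$ for $\xi_{Q,x}$, and zero for the nuggets. The row sums of $\Gamma'$ are at most $2\Delta$, and its column $y$ has sum at most $3\sum_x\min\{\delta(x),e_y\}$. By the Cauchy–Schwarz inequality and the bound $a^e_x\le\Delta a_x$,

$$|\Gamma'a|_2^2\le6\Delta\sum_ya_y^2\sum_x\min\{\delta(x),e_y\},\qquad|a^e|_2^2\le\Delta\sum_xa_xa^e_x.$$

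Now average over the grid. For every $y$, the mean of $e_y$ is at most

$$\eta=\sum_x\delta(x)\min\{1,d|x|2^{-j_0}\}.$$

By concavity and Lemma 1, the mean squared cost of this step is at most $C\eta+C\sum_x\min\{\delta(x),\eta\}$. This tends to zero as $j_0\to\infty$, by dominated convergence.

*Step 4: exchanging the blocks, from the smallest to the largest.* Let $X^j$ have independent blocks, with the Bootstrap law at levels below $j$ and the true law at the other levels. Then $X^{j_0}$ has the law of $U$, and $X^j$ has the Bootstrap law for large $j$.

Couple $X^j$ and $X^{j+1}$ by Lemma 2 on the blocks of level $j$, and let them agree elsewhere. Generate each block of level at most $j$ from a single input. Generate each larger block from its own innovations and nuggets. In Lemma 1, with $\mathcal G$ generated by $(Y,\varepsilon)$, we then have $|a^e|_2\le Cq_j^{-c}$. The operator norms of $\Gamma$ and $\Gamma'$ are at most $C2^{jd/2}$ and $C2^{jd/2}q_j^{-c}$, respectively. The total cost is at most

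$$C\sum_{j\ge j_0}2^{jd/2-cj^2},$$

which also tends to zero as $j_0\to\infty$.

Steps 2–4 together cost at most $2M^2L|a|_\infty$ plus a quantity that tends to zero as $j_0\to\infty$, uniformly in $T$ and $S$. The infimum over $j_0$ defines $\omega$. ∎

## Appendix 2: Accuracy of the fitted Bootstrap

We prove Theorem 2. Write $\lesssim$ for an inequality up to a factor $(K\log n)^{c(d)}$. Fix the true $P$, and put $m=m_S(P)$ and $e=\psi-m$. By (b), the matrix $A$ defines a dependency graph for the $e_i$.

Suppose that centred variables $\eta_i$, bounded by $B$, have a dependency graph whose closed neighbourhoods have at most $D_0$ vertices. Colour the graph with $D_0$ colours, and apply Hölder's inequality and Hoeffding's lemma, as in Janson (2004). This gives

$$E\exp\Big(\sum_iu_i\eta_i\Big)\le\exp(D_0B^2|u|_2^2/2).\tag{6}$$

*Step 1: the size of $\mathcal M_S$.* We use chaining (Dudley 1967) over the resolution of the image. The image $Z_j$ takes values in a finite set $\mathcal I_j$, the same for all models, with

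$$\log\#\mathcal I_j\le\big((K+1)^d2^{jd}+2^j\big)\log(2Kn+1)\lesssim2^{jd}.$$

By (c) and the monotonicity of $g$, every model in $\mathcal F_K$ satisfies, for all $t$ and $j\le J$,

$$\int_0^1E|Z_j(t,u)-Y(t)-g(u)|\,du\le K2^{-j\beta}+2K2^{-j}+2/n\lesssim2^{-j\beta}.\tag{7}$$

Because $\Psi_i$ averages over translations, (2) gives

$$|\Psi_i(z)-\Psi_i(z')|\le K\|z-z'\|_{L^1(\Omega)}\tag{8}$$

for every $i$, whatever the pattern $T_i$.

Put $\Phi_S(v)=|\langle e,v\rangle|+|\langle e,Av\rangle|$. Let $\Xi_0=\max_S\max_{z\in\mathcal I_0}\Phi_S(\Psi(z))$ and, for $j\ge1$,

$$\Xi_j=\max_S\ \max_{z\in\mathcal I_j,\ z'\in\mathcal I_{j-1},\ z\ne z'}\frac{\Phi_S(\Psi(z)-\Psi(z'))}{\|z-z'\|_{L^1(\Omega)}}.$$

The operator norm of $A$ is at most $K^{2d}$, and $\log\#\mathcal S\le K$. Hence (6), (8) and the sub-Gaussian maximal inequality give $E\Xi_j\lesssim2^{jd/2}n^{-1/2}$.

For any $P'\in\mathcal F_K$, telescoping gives

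$$\Phi_S\big(E_{P'}\Psi(Z_J)\big)\le\Xi_0+\sum_{j=1}^J\Xi_j\,E_{P'}\|Z_j-Z_{j-1}\|_{L^1(\Omega)}\lesssim\sum_{j=0}^J2^{-j\beta}\,\Xi_j.$$

By convexity, the bound extends to $\mathcal M_S$. The single vector $m$ is handled directly by (6). Thus $\Xi=\max_S\sup_{v\in\mathcal M_S\cup\{m\}}\Phi_S(v)$ satisfies

$$E\Xi\lesssim n^{-1/2}\sum_{j=0}^J2^{j(d/2-\beta)}\lesssim n^{-\kappa}.\tag{9}$$

*Step 2: the means.* The vector $\bar m=E_P\Psi(Z_J)$ lies in $\mathcal M_S$. By stationarity, (2) and (7), $\|\bar m-m\|^2\lesssim2^{-2J\beta}\le n^{-\kappa}$. Since $\|\psi-\tilde m_S\|\le\|\psi-\bar m\|$,

$$\|\tilde m_S-m\|^2\le\|\bar m-m\|^2+2\langle e,\tilde m_S-\bar m\rangle\le\|\bar m-m\|^2+4\Xi.\tag{10}$$

*Step 3: the variances.* Expanding the definition of $\hat\sigma_S^2$ gives

$$|\hat\sigma_S^2-\sigma_S^2(P)|\le|\langle e,Ae\rangle-\sigma_S^2(P)|+4\Xi+K^{2d}\|\tilde m_S-m\|^2.$$

The average $\langle e,Ae\rangle$ has mean $\sigma^2_S(P)$. Its terms $e_i(Ae)_i$ are bounded by $4K^{2d}$ and have a dependency graph with neighbourhoods of size at most $K^{6d}$. By (6), the expected maximum over $\mathcal S$ of its deviation is $\lesssim n^{-1/2}$.

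Together with (9) and (10), this shows that the criterion (3) satisfies $E\,D(P)\lesssim n^{-\kappa}$. Consequently,

$$E\max_S|\sigma_S^2(\hat P)-\sigma^2_S(P)|\le2E\,D(P)+1/n\lesssim n^{-\kappa}.\tag{11}$$

*Step 4: the distributions.* We use Theorem 2.7 of Chen and Shao (2004). Suppose that $n$ centred variables have third absolute moments at most $\theta^3$, a sum of variance one, and a dependency graph of degree at most $D_0$, where $D_0\ge1$. Then the sum is within $75D_0^{10}n\theta^3$ of $N(0,1)$ in Kolmogorov distance.

It follows that $H_{P',S}$ is within $\lesssim n^{-1/2}$ of $N(0,\sigma_S^2(P'))$ for every $P'\in\mathcal F_K$ with $\sigma^2_S(P')\ge1/(2K)$. If $\sigma_S^2(P)\ge1/K$, we obtain

$$\sup_x|H_{\hat P,S}(x)-H_{P,S}(x)|\lesssim n^{-1/2}+|\sigma^2_S(\hat P)-\sigma^2_S(P)|.$$

This inequality is trivial when the two variances differ by more than $1/(2K)$. Now apply (11). ∎

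## Appendix 3: Optimality of the exponent

We prove Theorem 3. When $2\beta<d$, the aim is to make variation in the means look like variance, as Wang et al. (2008) do in regression. Stationarity is the obstacle, because a group of sites must read the same hidden value under a random translation of the field. The line sums used to decode Reed–Muller codes locally (see Yekhanin 2012) have this property. A related link between such codes and failures of uniform convergence appears in Briët et al. (2019).

All fields below have $\varepsilon=0$.

*Step 1: imposing finite dependence.* We use a version of the dead leaves model (Matheron 1968). Let $W$ be a bounded stationary field. To each point $x$ of a Poisson process of intensity $5K^{-d}$, attach the cube $x+[0,K)^d$, an independent uniform mark and an independent copy of $W$. Let $Y(t)$ be the value at $t$ of the copy attached to the covering cube with the smallest mark. Put $Y(t)=0$ if no cube covers $t$.

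This *mosaic* of $W$ is stationary and satisfies (b). Call a set *intact* if some cube contains it and every cube that meets it contains it. For a set of diameter $u\le K$, the expected number of cubes that meet it without containing it is at most $c_du/K$. The set is therefore intact with probability at least $0.99$ when $u/K$ is small enough. Also,

$$E|Y(s)-Y(t)|\le E|W(s)-W(t)|+2c_d\sup|W|\,|s-t|/K.\tag{12}$$

*Step 2: the case $2\beta\ge d$.* Let $W$ be a spatially constant Bernoulli variable. Take $n$ sites spaced $3K$ apart, and let $\psi_i$ be the $i$-th value truncated to $[0,1]$. The data are i.i.d. Bernoulli, with any success probability up to $0.99$.

For the probabilities $1/2$ and $1/2+1/(2n)$, the total variation distance between the samples tends to zero. The two centred statistics live on disjoint lattices, and the first has an atom of order $n^{-1/2}$. This gives a lower bound of order $n^{-1/2}$. From now on $2\beta<d$, so that $\kappa<1/2$.

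*Step 3: the code.* Choose a prime $p\in[K^{1/2},2K^{1/2}]$. For an integer $\ell\ge1$, put

$$r=d\ell,\qquad B=4rp,\qquad h=B^{-\ell},\qquad\alpha=h^\beta,\qquad M=\binom{p+r-2}{r-1}.$$

Take the smallest $\ell$ such that

$$\alpha^2pn\log n\le M.\tag{13}$$

We have $(p/r)^{r-1}\le M\le p^{r-1}$. For $\ell\le\lceil\log n\rceil$, the assumptions on $K$ give $\log r=o(\log p)$, and (13) holds at $\ell=\lceil\log n\rceil$. Since $\log p=o(\log n)$, minimality gives $(2\beta+d)\ell\log p=(1+o(1))\log n$. Hence

$$\alpha^2=n^{-\kappa+o(1)},\qquad M=n^{1-\kappa+o(1)}.\tag{14}$$

Let $\mathcal H$ be the space of homogeneous polynomials of degree $p-1$ on $\mathbb F_p^r$. It has dimension $M$, and distinct members define distinct functions. So there is a set $\mathcal U\subset\mathbb F_p^r$ of $M$ points on which evaluation is a bijection from $\mathcal H$ to $\mathbb F_p^{\mathcal U}$. The sum $\sum_{j\in\mathbb F_p}j^k$ is $0$ for $0\le k<p-1$ and is $-1$ for $k=p-1$. Therefore

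$$\sum_{j\in\mathbb F_p}f(v+ju)=-f(u)\qquad\text{for all }f\in\mathcal H,\ u,v\in\mathbb F_p^r.\tag{15}$$

For $t\in\mathbb R^d$, let $\mathrm{dig}(t)\in\{0,\dots,B-1\}^r$ list the first $\ell$ digits in base $B$ of each coordinate of $t-[t]$. For $u\in\mathbb F_p^r$, represented in $\{0,\dots,p-1\}^r$, let $\iota(u)\in[0,1)^d$ have these digits followed by zeros. Call $t$ *clear* if all entries of $\mathrm{dig}(t)$ are at least $p$.

Subtracting $\iota(u)$ from a clear point involves no borrowing. Thus, if $v+\iota(u)$ is clear,

$$[v+\iota(u)]=[v],\qquad\mathrm{dig}(v+\iota(u))=\mathrm{dig}(v)+u.\tag{16}$$

If all digits of $v$ lie in $[p,B-p)$, then $v+\iota(u)$ is clear for every $u$. For $v$ uniform on a cell, this has probability $(1-1/(2r))^r\ge1/2$.

*Step 4: the fields.* Record field values in $\mathbb F_p$ as the numbers $1,\dots,p$, and let $0$ be a blank. Let $e_1$ be the first coordinate vector. Group the cells into *runs* of $2p$ consecutive cells along $e_1$, each starting at a first coordinate divisible by $2p$.

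Given $f=(f_1,f_2)\in\mathcal H^2$, define $W_0$ as follows.

- With probability $1-\alpha$ it is *passive*. Then $W_0(t)=\eta_{[t]}$, where the masks $\eta_x$ are i.i.d. uniform on $\mathbb F_p$.
- With probability $\alpha$ it is *active*. Then the masks are uniform subject to summing to zero on each run, independently across runs. At a clear point, $W_0(t)=\eta_{[t]}-f_k(\mathrm{dig}(t))$, with $k=1$ in the first half of a run and $k=2$ in the second half. Other points are blank.

The field $W(t)=W_0(t+V)$, with $V$ uniform on $[0,2p)\times[0,1)^{d-1}$, is stationary. Let $P_f$ be the law of its mosaic. Define $P_0$ in the same way, but with i.i.d. masks and zero polynomials in the active state.

For $|s-t|\le1$, the choice $\alpha=h^\beta$ gives

$$E|W(s)-W(t)|\le p\big(d|s-t|+\alpha\min\{1,d|s-t|/h\}\big)\le2dp\,|s-t|^\beta.$$

By (12) and $p=o(K)$, all these laws belong to $\mathcal F_K$ for large $n$.

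*Step 5: the design and the statistic.* Given $u_i,u_i'\in\mathcal U$, let $T_i$ consist of the $2p$ sites

$$(3Ki+j)e_1+\iota(ju_i)\quad(0\le j<p),\qquad(3Ki+j)e_1+\iota(ju'_i)\quad(p\le j<2p).$$

Put $T=\bigcup_{i\le n}T_i$. The data on different $T_i$ are independent.

On $\{0,\dots,p\}^{T_i}$, let $\psi_i(z)=\cos(2\pi\sum_tz_t/p)$ if no value is blank, and $\psi_i(z)=0$ otherwise. This function is 2-Lipschitz for the $\ell^1$ norm. Extend it to $\mathbb R^{T_i}$ with the same constant and with values in $[-1,1]$. Then $S$ is $(n,K)$-local.

Condition on everything except the masks. By (16), the clear sites of $T_i$ shown by an active copy lie in distinct cells, among $2p$ consecutive ones. Unless these cells fill a run, their values are i.i.d. uniform under both $P_f$ and $P_0$. Passive copies also behave identically under the two laws.

Let $\theta_i$ be the probability that the cells do fill a run. Steps 1 and 3 give

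$$\alpha/(8p)\le\theta_i\le\alpha.$$

On that event the values have the uniform law $U$ on $\mathbb F_p^{2p}$ under $P_0$. Under $P_f$, by (15) and (16), they have the uniform law $U_{c_i}$ on the vectors with sum

$$c_i=f_1(u_i)+f_2(u'_i).$$

The laws on $T_i$ therefore satisfy

$$P_{f,i}=P_{0,i}+\theta_i(U_{c_i}-U).\tag{17}$$

Two more facts are needed. First, $P_{0,i}\ge U/4$. Indeed, with probability at least $1/4$ the set $T_i$ is intact and shows a passive copy in distinct cells. Second, $E_0\psi_i=0$. Indeed, when there is no blank, the sum of the values is a combination of independent uniform masks with coefficients 1 or 2, and $p$ is odd. It follows that $1/8\le\sigma_S^2(P_0)\le1$.

*Step 6: the alternatives cannot be detected.* Let $f$ be uniform on $\mathcal H^2$. Write $P_{0,i}=\frac14U+\frac34R_i$. By (17),

$$P_{f,i}=\tfrac14\{U+4\theta_i(U_{c_i}-U)\}+\tfrac34R_i.$$

Thus $P_{0,i}$ and $P_{f,i}$ are the images, under one Markov kernel, of $U$ and of the probability law in braces. It suffices to bound the chi-square divergence $\chi^2$ from $U^{\otimes n}$ of the mixture over $f$ of the products of the laws in braces. With $c'_i$ computed from an independent copy of $f$,

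$$1+\chi^2=E\prod_i\big\{1+16\theta_i^2\,(pI\{c_i=c_i'\}-1)\big\}.$$

Expand $pI\{c=0\}-1$ as the sum of the nontrivial characters of $\mathbb F_p$. The values of $f_1$ and $f_2$ on $\mathcal U$ are i.i.d. uniform, so

$$\chi^2\le\sum_{y\in\mathbb F_p^n\setminus\{0\}}(16\alpha^2)^{w(y)}\,I\Big\{\sum_iy_i\mathbf 1_{u_i}=0,\ \sum_iy_i\mathbf 1_{u_i'}=0\Big\}.$$

Here $w(y)$ is the number of nonzero entries of $y$, and the $\mathbf 1_u$ are the basis vectors of $\mathbb F_p^{\mathcal U}$.

Choose all $u_i,u_i'$ independently and uniformly from $\mathcal U$, and let $w(y)=w$. The first sum vanishes only if every point that appears in it appears at least twice. In that case at least $w/2$ of the $w$ draws repeat an earlier draw. The probability of this is at most $2^w(w/M)^{w/2}$, a bound that is trivial for $w>M$. The second sum is independent of the first. By (13),

$$E\chi^2\le\sum_{w\ge1}\frac{(16\alpha^2pn)^w}{w!}\Big(\frac{4w}M\Big)^w\le\sum_{w\ge1}\Big(\frac{64\,\mathrm e}{\log n}\Big)^w\longrightarrow0.$$

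By (14), the expected number of ordered pairs $(i,l)$ with $(u_i,u_i')=(u_l,u'_l)$ is at most $n+n^2/M^2\le2n$. Markov's inequality lets us fix designs for which $\chi^2\to0$ and this number is at most $8n$.

*Step 7: the sampling distributions differ.* By (17) and $E_0\psi_i=0$,

$$\sigma_S^2(P_f)-\sigma_S^2(P_0)=-\frac1{2n}\sum_i\theta_i^2+\frac1{2n}\sum_i(\theta_i-\theta_i^2)\cos(4\pi c_i/p).$$

The first term is at most $-\tau$, where $\tau=\alpha^2/(128p^2)=n^{-\kappa+o(1)}$.

Each $c_i$ is uniform, and $c_i,c_l$ are independent whenever $(u_i,u_i')\ne(u_l,u_l')$. The second term therefore has mean zero and standard deviation $O(\alpha n^{-1/2})=o(\tau)$. The Berry–Esseen errors for these sums of independent bounded terms are $O(n^{-1/2})$, which is also $o(\tau)$. Hence, for an absolute constant $c>0$ and a proportion $1-o(1)$ of the $f$,

$$\sup_x|H_{P_f,S}(x)-H_{P_0,S}(x)|\ge2c\tau.$$

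All the variances involved exceed $1/K$ for large $n$.

Take any estimator $\hat H$, and consider the event that it is at distance less than $c\tau$ from $H_{P_0,S}$. If this event has $P_0$-probability at most $3/4$, the risk at $P_0$ is at least $c\tau/4$. Otherwise, by Step 6, it has probability at least $3/4-o(1)$ under the mixture, and the risk at some $P_f$ is at least $c\tau/2$. ∎

## Appendix 4: Necessity of specifying the statistics

We prove Theorem 4, using the mosaics of Appendix 3.

*Step 1: the design.* Put $k=\lceil10\log_2n\rceil$ and $A_i=\{32j+u_{ij}:0\le j<k\}$, where the $u_{ij}$ are i.i.d. uniform on $\{0,\dots,31\}$. With positive probability,

$$\#\big((A_i+s)\cap A_l\big)\le k/2\quad\text{for all }i,l\le n\text{ and }s\in\mathbb Z,\text{ unless }i=l\text{ and }s=0.\tag{18}$$

To see this for $i\ne l$, condition on $A_l$. Each point of $A_i+s$ then hits $A_l$ with probability at most $1/16$, independently. For $i=l$ we may take $s<0$. A shifted point can then hit only earlier points, and the same bound holds given those points. Each triple $(i,l,s)$ thus violates (18) with probability at most $2^k16^{-k/2}=2^{-k}$, and only $64kn^2$ triples matter.

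Fix sets satisfying (18). Put $T_i=(3Ki+A_i)e_1$ and $T=\bigcup_iT_i$. If $K\ge C\log n$ with $C$ large, each $T_i$ is intact with probability at least $0.99$, and distinct $T_i$ are more than $K$ apart.

*Step 2: the fields and the statistics.* Let $M=n^3$, and let $\Theta$ be a sequence of signs with period $M$. Let $P_\Theta$ be the law of the mosaic of $W(t)=\Theta([t_1+V])$, with $V$ uniform on $[0,M)$. By (12), $P_\Theta\in\mathcal F_K$.

Let $\mathcal D_i\subset\{-1,1\}^k$ be the set of words read from $\Theta$ on the integer translates of $A_i$. For signs $\tau_i$ and $z\in\mathbb R^{T_i}$, define

$$\psi_i(z)=\tau_i\sum_{w\in\mathcal D_i}w_1\,(1-|z-w|_\infty)_+.$$

The summand for $w$ vanishes unless $w$ is the sign pattern of $z$. Hence $\psi_i$ is bounded by one and is 1-Lipschitz for the maximum norm, and $S$ is $(n,K)$-local.

If the average of $\Theta$ over a period is at most $0.01$ in absolute value, then $E\psi_i^2\ge0.99$ and $|E\psi_i|\le0.02$. In that case $\sigma_S^2(P_\Theta)\in[0.9,1]$.

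*Step 3: replicates cannot find new words.* Let the $M$ values of $\Theta$ and the $\tau_i$ be independent uniform signs. Reveal the mosaic and the shifts. For every $l$ and every copy shown on $T_l$, reveal $\Theta$ on the whole corresponding translate of $A_l$. This information determines the data.

At most $nk$ translates are revealed, and their positions modulo $M$ are independent and uniform. With probability $1-O(n^2k^3/M)=1-o(1)$, they are more than $32k$ apart.

Suppose that this holds and that $T_i$ is intact. By (18), every translate of $A_i$ other than the observed one has at least $k/2$ unrevealed positions. Given the revealed information, a replicate drawn from $\check P$ is independent of the unrevealed signs. Its sign pattern on $T_i$ is therefore a word of $\mathcal D_i$ different from the observed word with probability at most $M2^{-k/2}\le n^{-2}$.

Outside this event, $\psi_i$ lies in an interval of length one determined by the data and $\tau_i$. Hence

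$$E\operatorname{Var}_{\check P}\psi_i\le\tfrac14+0.01+o(1).$$

The $\tau_i$ are independent of $(\Theta,\check P)$, so the covariances between different terms vanish on average. Thus $E\operatorname{Var}_{\check P}S\le0.26+o(1)$.

*Step 4: conclusion.* The average of $\Theta$ is at most $0.01$ in absolute value with probability $1-o(1)$. We can therefore fix $\Theta$ and the $\tau_i$ so that $\sigma_S^2(P_\Theta)\ge0.9$ and $E_{P_\Theta}\operatorname{Var}_{\check P}S\le0.3$. Then $\operatorname{Var}_{\check P}S\le0.6$ with probability at least $1/2$.

A centred law with variance at most $0.6$ is at Kolmogorov distance bounded away from zero from every $N(0,\sigma^2)$ with $\sigma^2\in[0.9,1]$. This follows by integrating $\min\{x^2,25\}$, a function of bounded variation, against both laws. By the Berry–Esseen theorem, $H_{P_\Theta,S}$ is within $O(n^{-1/2})$ of such a normal law. ∎
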